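\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=2.5cm]{geometry}
\usepackage[british]{babel}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}

\title[Stabilisation without gradient bounds]{Feedback stabilisation of the Cahn-Hilliard equation without gradient bounds on the target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study static output feedback with finitely many sensors and actuators, which may be pointwise, for the cubic Cahn-Hilliard equation in a bounded convex domain of dimension $d\le3$. We prove global exponential stabilisation towards every trajectory that stays bounded in $L^p$, where $p>d$ and $p\ge2$. The error decays in $L^2$ if $p\ge4$ and in $H^{-1}$ otherwise. The gain does not depend on the target, and the number of devices depends on it only through its $L^p$ bound. In earlier work both depended on a bound in $W^{1,\infty}$. For point sensors and $d=2,3$, we show that no such uniform estimate holds when $p\le d$. If the feedback is built from cell averages, the number of devices is independent of the target as well, and we determine the critical cell size for uniform grids on a cube.
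\end{abstract}

\maketitle

\begin{quote}
\footnotesize
\textbf{Keywords:} Cahn-Hilliard equation, exponential stabilisation, point sensors, trajectory tracking, critical exponent
\end{quote}

\section{Introduction}

The Cahn-Hilliard equation describes the separation of a binary mixture into its phases; see \cite{Miranville} for background. Its typical states have moderate amplitude but steep gradients across thin interfaces. A feedback law designed to track such states should therefore rely as little as possible on their smoothness. In this paper, we ask which information about a target trajectory is needed to choose a finite-dimensional feedback that stabilises it globally.

\subsection{Related work}
Azouani and Titi \cite{AT} introduced the type of feedback considered here, based on finitely many nodal values or local averages. Barbu et al.~\cite{BCGM} stabilised equilibria of a Cahn-Hilliard system locally by Riccati feedback. Azmi, Fritz and Rodrigues \cite{AFR} obtained semiglobal stabilisation to trajectories that are bounded together with their gradients. In data assimilation, Diegel and Rebholz \cite{DR} analysed a nudged finite element scheme, whose sufficient observation mesh size is of the order of the squared interface width; see also \cite[Section~6.4]{DLR}. Del Sarto et al.~\cite{DHPZ} treated the equation in one and two dimensions within an abstract nudging framework.

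The closest result is due to Egger, Fritz, Kunisch and Rodrigues \cite[Theorem~1.2]{EFKR}. They proved global exponential stabilisation in $L^2$ for targets with $\|y_r\|_{L^\infty(W^{1,\infty})}\le R$ and non-negative feedback operators $\mathcal F$, including pointwise ones, which satisfy
\begin{align}\label{eq:old}
\nu\|\Delta z\|_{L^2}^2+2\langle\mathcal Fz,z\rangle\ge(C^*+\gamma)\|z\|_{L^2}^2
\end{align}
with $C^*=\frac32(R^2+(3R^2)^{4/3}\nu^{-1/3}+\nu^{-1})+1$. We remove all uniform bounds on derivatives of the target and identify the integrability that takes their place.

Several of our tools are known. The $H^{-1}$ estimate for differences of solutions is classical \cite{Miranville}. Subtracting the solution of a linear problem to handle a rough term is familiar from stochastic equations \cite{DPD}. Fractional energy estimates based on the Stroock-Varopoulos inequality \cite{Var} were used for a stochastic Cahn-Hilliard equation on the two-dimensional torus in \cite[Section~5.1]{RA}. The main new step is a bound for the H\"older norm of the error which is \emph{linear} in the data, however large they are.

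\subsection{Problem setting}
The controlled state $y$ and the target $y_r$ solve
\begin{align}
\partial_ty+\nu\Delta^2y-\Delta\varphi(y)&=h-\mathcal F(y-y_r),\label{eq:ch}\\
\partial_ty_r+\nu\Delta^2y_r-\Delta\varphi(y_r)&=h_r\label{eq:target}
\end{align}
in $\Omega$ for $t>0$, with $\partial_ny=\partial_n\Delta y=0$ on $\partial\Omega$ and likewise for $y_r$. Unless stated otherwise, the feedback is
\begin{align}\label{eq:F}
\mathcal Fz=\lambda\sum\nolimits_{Q\in\mathcal T_H}|Q|\,\langle\Psi_Q,z\rangle\,\Phi_Q .
\end{align}
Here $\lambda>0$ is the gain and $\mathcal T_H$ is a finite partition of $\Omega$ into measurable cells of diameter at most $H$. The sensors $\Psi_Q$ and actuators $\Phi_Q$ are arbitrary probability measures on $\overline Q$. The choice $\Psi_Q=\Phi_Q=\delta_{x_Q}$ gives the pointwise feedback of \cite{EFKR}, and normalised indicator functions give their distributed feedback. Sensors and actuators need not coincide.

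\subsection{Notation and main result}
Let $A=-\Delta$ be the Neumann Laplacian. For bounded convex $\Omega$, its domain is $H_n^2=\{v\in H^2:\partial_nv=0\}$, whose dual we denote by $H_n^{-2}$. Let $0=\mu_0<\mu_1\le\dots$ be the eigenvalues of $A$ and $e_k$ orthonormal eigenfunctions. We write $v_k=\langle v,e_k\rangle$, denote the mean of $v$ by $\bar v$, and set
\[
|v|_s^2=\sum\nolimits_{k\ge1}\mu_k^sv_k^2,\qquad \|v\|_{H^s}^2=|v|_s^2+|\Omega|\,\bar v^2 .
\]
For $0\le s\le2$, this norm controls the usual Sobolev norm. The inverse $A^{-1}$ acts on mean-free functions. By a weak solution we mean a function which, for every $T>0$, lies in
\[
W_T=\{v\in L^\infty(0,T;L^2)\cap L^2(0,T;H_n^2):\partial_tv\in L^{4/3}(0,T;H_n^{-2})\}
\]
and satisfies its equation in $H_n^{-2}$, with $-\Delta$ read as $A$. This is the notion used in \cite{EFKR}. The following hypotheses are in force throughout.

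\begin{assumption}\label{ass}
The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded and convex, $\nu>0$, and $\varphi(y)=y^3-y$. The forcings $h,h_r$ belong to $L^2(0,T;H_n^{-2})$ for all $T>0$, and $y_r$ is a weak solution of \eqref{eq:target}.
\end{assumption}

The largest growth rate of the uncontrolled equation linearised at zero is
\[
\lambda_\nu=\max_{k\ge0}\,(\mu_k-\nu\mu_k^2)\in\Big[0,\frac1{4\nu}\Big].
\]

\begin{theorem}\label{thm:main}
Let $2\le p\le\infty$ with $p>d$, let $R,\gamma>0$, and let $\lambda>\lambda_\nu+\gamma/2$. There are $H_0,C>0$, depending only on $\Omega,\nu,p,R,\gamma,\lambda$, such that the following holds for every feedback \eqref{eq:F} with $H\le H_0$ and every target with
\begin{align}\label{eq:R}
\|y_r\|_{L^\infty(0,\infty;L^p)}\le R .
\end{align}
Problem \eqref{eq:ch} has a weak solution for each initial value in $L^2$. For every weak solution and all $t\ge0$, the error $z=y-y_r$ satisfies
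\begin{multline}\label{eq:main}
\|z(t)\|_X^2+\int_0^te^{-\gamma(t-\sigma)}\big(\|z\|_{H^1}^2+\|z\|_{L^\infty}^2\big)\,d\sigma\\
\le C\Big(e^{-\gamma t}\|z(0)\|_{L^2}^2+\int_0^te^{-\gamma(t-\sigma)}\|h-h_r\|_{H^{-2}}^2\,d\sigma\Big),
\end{multline}
where $X=L^2$ if $p\ge4$ and $X=H^{-1}$ if $p<4$.
\end{theorem}

In two and three dimensions, the condition $p>d$ is optimal for point sensors.

\begin{theorem}\label{thm:sharp}
Let $d\in\{2,3\}$, $R>0$, and let $x_1,\dots,x_N$ be any points of $\Omega$.
\begin{itemize}
\item[(i)] Let $1\le p<d$. For some $h_r\in C_c^\infty(\Omega)$, equation \eqref{eq:target} has smooth steady states $y_r\ne y$ with $\|y_r\|_{L^p}\le R$ and $y(x_j)=y_r(x_j)$ for all $j$. Hence no feedback that vanishes whenever all $z(x_j)$ vanish can stabilise $y_r$ globally.
\item[(ii)] Let $\mathcal Fz=\sum_jz(x_j)\Theta_j$ with any $\Theta_j\in H_n^{-2}$, and let $C,\gamma>0$. There are a stationary target $y_r\in C_c^\infty(\Omega)$ with $\|y_r\|_{L^d}\le R$, a forcing $h$, and a solution of \eqref{eq:ch} which violates \eqref{eq:main}.
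\end{itemize}
\end{theorem}

\begin{remark}
For the feedback \eqref{eq:F}, condition \eqref{eq:old} with $z=1$ forces $\lambda\ge(C^*+\gamma)/2$, which grows with the Lipschitz norm of the target. In Theorem~\ref{thm:main}, any $\lambda>\frac1{4\nu}+\frac\gamma2$ is admissible for all targets. On the other hand, the estimate in \cite{EFKR} has $C=1$. We recover that estimate under an $H^1$ bound in Theorem~\ref{thm:H1}, and Remark~\ref{rem:H1} shows that the underlying energy argument needs such a bound. We do not optimise $H_0$, and we neither use nor claim uniqueness of weak solutions.
\end{remark}

\subsection{Outline of the manuscript}
Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}. In Section~\ref{sec:further}, we show that feedback by cell averages can be chosen independently of the target as soon as $H<\pi\sqrt\nu$, and we revisit condition \eqref{eq:old}. In Section~\ref{sec:sharp}, we prove Theorem~\ref{thm:sharp} and show that the thresholds $\lambda_\nu+\gamma/2$ and $\pi\sqrt\nu$ cannot be improved.

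\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The error solves
\begin{align}\label{eq:z}
\partial_tz+\nu A^2z+A(y^3-y_r^3-z)=f,\qquad f:=h-h_r-\mathcal Fz\in L^2(0,T;H_n^{-2}).
\end{align}
We split $z=m+w$ with $m=\bar z$, so that $m'=\bar f$. For the ideal feedback $\mathcal Fz=\lambda z$, decay follows from an $H^{-1}$ estimate. The feedback \eqref{eq:F} differs from the ideal one by a small multiple of a H\"older norm of $z$. To absorb this difference for data of any size, we bound that norm linearly in terms of $z(0)$ and $f$.

\subsection{Weak solutions}
Functions $v\in W_T$ are weakly continuous with values in $L^2$, and their coefficients $v_k$ are absolutely continuous. Interpolation gives $v\in L^4(H^1)$ and hence $v^3\in L^{4/3}(L^2)$. For every bounded sequence $(\omega_k)$, we may test with $\sum_{k\ge1}\omega_k\mu_k^{-1}v_ke_k$. Indeed, the identities for the single coefficients can be summed, because $\sum_{k\ge1}\mu_k^{-1}|v_k'v_k|\le|\partial_tv|_{-2}|v|_0$ is integrable in time.

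Existence follows by the Galerkin argument of \cite[Section~2]{EFKR}, applied to $y$ with forcing $h+\mathcal Fy_r\in L^2(H_n^{-2})$. For $v\in H_n^2$, we have $\langle v^3,Av\rangle\ge0$ and
\[
|v|_1^2+|\langle\mathcal Fv,v\rangle|\le|v|_1^2+\lambda|\Omega|\,\|v\|_{L^\infty}^2\le\tfrac\nu2|v|_2^2+C\|v\|_{L^2}^2 .
\]
The approximations in $\operatorname{span}\{e_0,\dots,e_N\}$ are thus bounded in every $W_T$. By the Aubin-Lions lemma, a subsequence converges strongly in $L^3(0,T;L^3)$ for all $T$, which suffices to pass to the limit. From now on, $y$ is any weak solution.

\subsection{Energy estimates}

\begin{lemma}\label{lem:weak}
With $c=y_r+m$, we have for almost all $t$
\[
\frac12\frac d{dt}|w|_{-1}^2+\nu|w|_1^2-|w|_0^2+\frac18\big(\|cw\|_{L^2}^2+\|w\|_{L^4}^4\big)
\le9m^2\|y_r\|_{L^2}^2+\langle f,A^{-1}w\rangle .
\]
\end{lemma}

\begin{proof}
We test \eqref{eq:z} with $A^{-1}w$. Since $y=c+w$,
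\[
y^3-y_r^3=(3c^2+3cw+w^2)\,w+3my_rc+m^3 .
\]
The bracket is at least $\frac34c^2$ and at least $\frac14w^2$, hence at least $\frac38c^2+\frac18w^2$. The constant $m^3$ is orthogonal to $w$. Finally, $3|m\langle y_r,cw\rangle|\le\frac14\|cw\|_{L^2}^2+9m^2\|y_r\|_{L^2}^2$.
\end{proof}

The cubic term is also dissipative in all norms between $H^{-1}$ and $L^2$.

\begin{lemma}\label{lem:frac}
Let $v\in W_T$ and $F=\partial_tv+\nu A^2v+A(v^3)$. For $0<s\le1$ and $0\le t_0\le t\le T$,
\begin{align}\label{eq:frac}
|v(t)|_{s-1}^2+\int_{t_0}^t\big(\nu|v|_{s+1}^2+\tfrac32|v^2|_s^2\big)\le|v(t_0)|_{s-1}^2+\frac1\nu\int_{t_0}^t|F|_{s-3}^2 .
\end{align}
If $F\in L^2(0,T;H_n^{-2})$, then also
\begin{align}\label{eq:L2}
\tfrac12\|v(t)\|_{L^2}^2+\int_{t_0}^t\big(\nu|v|_2^2+\tfrac34|v^2|_1^2\big)\le\tfrac12\|v(t_0)\|_{L^2}^2+\int_{t_0}^t\langle F,v\rangle .
\end{align}
\end{lemma}

\begin{proof}
For $\tau>0$, let $B=I-e^{-\tau A}$ and $\omega_k=1-e^{-\tau\mu_k}$. The Neumann heat kernel $k_\tau$ is symmetric and non-negative with unit mass, so
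\[
\langle a,Bb\rangle=\frac12\iint k_\tau(x,x')\,(a(x)-a(x'))\,(b(x)-b(x'))\,dx\,dx' .
\]
For real numbers, $(\xi^3-\eta^3)(\xi-\eta)-\frac34(\xi^2-\eta^2)^2=\frac14(\xi-\eta)^4\ge0$. Consequently $\langle v^3,Bv\rangle\ge\frac34\langle v^2,Bv^2\rangle$. Testing with $A^{-1}Bv$ gives, with sums over $k\ge1$,
\begin{align}\label{eq:tau}
\frac12\frac d{dt}\sum\frac{\omega_k}{\mu_k}v_k^2+\nu\sum\omega_k\mu_kv_k^2+\frac34\sum\omega_k(v^2)_k^2\le\sum\frac{\omega_k}{\mu_k}F_kv_k .
\end{align}
We bound the right side by $\sum\omega_k(\frac\nu2\mu_kv_k^2+\frac1{2\nu}\mu_k^{-3}F_k^2)$, absorb the first part, and integrate in time. All terms are then non-negative and linear in $(\omega_k)$. For $s<1$, we integrate against $\tau^{-1-s}d\tau$ over $(0,\infty)$. This replaces $\omega_k$ by a fixed multiple of $\mu_k^s$ and yields \eqref{eq:frac}. For $s=1$, we divide by $\tau$ and use $\omega_k/\tau\uparrow\mu_k$ as $\tau\downarrow0$. The same limit in the time integral of \eqref{eq:tau}, together with $\bar v'=\bar F$, gives \eqref{eq:L2}.
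\end{proof}

Taking $s=1$ and $v=y$ or $v=y_r$, we find $y^2,y_r^2\in L^2(H^1)\subset L^2(L^6)$. Therefore
\begin{align}\label{eq:qual}
z\in L^4(0,T;L^{12})\qquad\text{for all }T>0 .
\end{align}
We use this only to know that the terms absorbed below are finite.

\subsection{A linear corrector}
If $p\ge4$, then \eqref{eq:R} implies a bound in $L^\infty(L^{7/2})$. Except where we estimate $\|z(t)\|_{L^2}$ pointwise in time, we may and do therefore assume that $2\le p<4$ and $p>d$. We fix
\[
\alpha=\frac14\Big(1-\frac dp\Big),\qquad s=\frac d2-\frac dp+2\alpha=1-d\Big(\frac2p-\frac12\Big)-2\alpha\in(0,1).
\]
In this and the next subsection, constants depend only on $\Omega,\nu,p,R$.

The difference $y^3-y_r^3$ contains the term $3m^2y_r$. It is rough in space and quadratic in the mean $m$, which the nonlinearity does not damp. We remove it by solving
\begin{align}\label{eq:zeta}
\partial_t\zeta+\nu A^2\zeta+3m^2A(\zeta+y_r)=0,\qquad\zeta(0)=0 .
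\end{align}

\begin{lemma}\label{lem:zeta}
Assume \eqref{eq:R}. Let $T\le1$ and $|m|\le M$ on $[0,T]$. Then \eqref{eq:zeta} has a mean-free solution $\zeta\in W_T$ with
\[
\|\zeta\|_{L^\infty(L^p)}\le C\log(e+M),\qquad\|\zeta\|_{L^\infty(L^\infty)}+\|\zeta\|_{L^2(C^\alpha)}\le CM .
\]
\end{lemma}

\begin{proof}
The problem is diagonal in the basis $(e_k)$. The $L^2$ energy estimate gives $\zeta\in W_T$ with $\|\zeta\|_{L^2(H^2)}\le CM^2$, and
\begin{align}\label{eq:duhamel}
\zeta(t)=-\int_0^t3m(\sigma)^2Ae^{-\nu(t-\sigma)A^2-\beta A}\,y_r(\sigma)\,d\sigma,\qquad\beta=\int_\sigma^t3m^2 .
\end{align}
We claim that, for $a>0$, $\beta\ge0$ and $\rho=\max(\sqrt a,\beta)$,
\begin{align}\label{eq:kernel}
\|Ae^{-aA^2-\beta A}\|_{L^p\to L^q}\le C\rho^{-1-\kappa}\qquad\text{for }(q,\kappa)=(p,0)\text{ and }(q,\kappa)=(\infty,\tfrac d{2p}).
\end{align}
We use two standard facts. First, a symmetric Markov semigroup is bounded holomorphic on $L^p$ with angle at least $\frac\pi2(1-|1-\frac2p|)$; see \cite[Theorem~1.4.2]{Davies}. As $2\le p<4$, there is thus $\vartheta\in(0,\frac\pi4)$ with $\|(\xi-A)^{-1}\|_{L^p\to L^p}\le C/|\xi|$ for $|\arg\xi|\ge\vartheta$. Second, on a bounded Lipschitz domain $k_\tau\le C\tau^{-d/2}$ for $\tau\le1$; see \cite[Section~2.4]{Davies}. Since $\mu_1>0$, this gives $\|e^{-\tau A}v\|_{L^q}\le C\tau^{-\kappa}\|v\|_{L^p}$ for mean-free $v$ and all $\tau>0$.

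Now write
\[
Ae^{-aA^2-\beta A}=\rho^{-1}(I+\rho A)^{-1}\psi(A),\qquad\psi(\xi)=\rho\xi(1+\rho\xi)e^{-a\xi^2-\beta\xi}.
\]
On the rays $\arg\xi=\pm\vartheta$, we have $|\psi(\xi)|\le x(1+x)e^{-\cos(2\vartheta)\min(x,x^2)}$ with $x=\rho|\xi|$. The Cauchy integral along these rays shows that $\|\psi(A)\|_{L^p\to L^p}\le C$. The range of $\psi(A)$ is mean-free. On mean-free functions, $(I+\rho A)^{-1}=\int_0^\infty e^{-\tau}e^{-\tau\rho A}d\tau$ maps $L^p$ to $L^q$ with norm at most $C\rho^{-\kappa}$. This proves \eqref{eq:kernel}.

We insert \eqref{eq:kernel} into \eqref{eq:duhamel}. Since $\rho\ge\sqrt{\nu(t-\sigma)}$ and $\kappa<\frac12$, we get $\|\zeta(t)\|_{L^q}\le CM^2$. As $H^2\subset C^{1/2}$, this settles the case $M\le1$. For $M\ge1$, we use $t-\sigma\ge\beta/(3M^2)$ and take $\beta$ as the variable of integration. Splitting the integral at $\beta=M^{-2}$ gives
\[
\|\zeta(t)\|_{L^q}\le C\int_0^{3M^2}\max\big(\beta,\sqrt\beta/M\big)^{-1-\kappa}d\beta\le
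\begin{cases}C\log(e+M),&q=p,\\CM^{d/p},&q=\infty.\end{cases}
\]
Finally, $\|\zeta\|_{C^\alpha}\le C\|\zeta\|_{L^\infty}^{1-2\alpha}\|\zeta\|_{C^{1/2}}^{2\alpha}$ yields $\|\zeta\|_{L^2(C^\alpha)}\le CM^{d/p+4\alpha}=CM$.
\end{proof}

\subsection{A linear smoothing estimate}

\begin{lemma}\label{lem:smooth}
Assume \eqref{eq:R}. Let $0\le t_0<t_1\le t_0+1$ and $K^2=\|z(t_0)\|_{L^2}^2+\int_{t_0}^{t_1}\|f\|_{H^{-2}}^2$. Then
\[
\int_{t_0}^{t_1}\|z\|_{C^\alpha}^2\le CK^2 .
\]
If \eqref{eq:R} holds with an exponent $p\ge4$, then also $\|z(t_1)\|_{L^2}\le CK$.
\end{lemma}

\begin{proof}
After a shift, the time interval is $(0,T)$ with $T\le1$. Integrals without limits are taken over this interval. We put $\Lambda=\log(e+K)$. For some $\theta\in(0,1)$ and all mean-free $u$,
\begin{align}\label{eq:emb}
|G|_{s-1}\le C\|G\|_{L^{p/2}},\qquad
\|\phi\|_{L^p}\le C\|\phi\|_{H^s}^\theta\|\phi\|_{L^1}^{1-\theta},\qquad
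\|u\|_{C^\alpha}\le C|u|_{s+1}^\theta\|u\|_{L^2}^{1-\theta}.
\end{align}
These follow from Sobolev embeddings, by duality in the first case and by interpolation in the others, because $1-s>d(\frac2p-\frac12)$, $s>\frac d2-\frac dp$, and $s+1>\frac d2+\alpha$.

\emph{Step 1: weak norms.}
From $m'=\bar f$, we have $|m|\le CK$. We use Lemma~\ref{lem:weak} together with
\[
|w|_0^2+\langle f,A^{-1}w\rangle\le\tfrac\nu2|w|_1^2+C|w|_{-1}^2+\|f\|_{H^{-2}}^2
\]
and Gr\"onwall's inequality. Since $\|mw\|_{L^1}\le C\|cw\|_{L^2}+\|y_r\|_{L^2}\|w\|_{L^2}$, we obtain
\begin{align}\label{eq:w}
\int\big(\|w\|_{L^2}^2+\|mw\|_{L^1}^2+\|w\|_{L^4}^4\big)\le CK^2 .
\end{align}
Let $\zeta$ be given by Lemma~\ref{lem:zeta} with $M=CK$, and set
\[
u=w-\zeta,\qquad v=z-\zeta=m+u,\qquad b=y_r+\zeta,\qquad\phi=v^2-m^2=2mu+u^2 .
\]
Uniformly in time, $\|b\|_{L^p}\le C\Lambda$, $\|\zeta\|_{L^\infty}\le CK$, and $\|\zeta\|_{L^2}\le C\min(K,\Lambda)$. Hence \eqref{eq:w} implies
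\begin{align}\label{eq:u}
\int\|u\|_{L^2}^2\le CK^2,\qquad\int\big(\|u\|_{L^2}^4+\|\phi\|_{L^1}^2\big)\le CK^2\Lambda^2 .
\end{align}

\emph{Step 2: strong norms, with a logarithmic loss.}
We subtract \eqref{eq:zeta} from \eqref{eq:z} and use $y=v+b$. This gives $\partial_tv+\nu A^2v+A(v^3)=f-AG$, where
\[
G=3b\phi+3b^2v+(b^2+by_r+y_r^2)\,\zeta-z .
\]
By H\"older's inequality,
\[
\|G\|_{L^{p/2}}\le C\Lambda^2\big(\|\phi\|_{L^p}+\|u\|_{L^\infty}+K\big),
\]
and the right side is square integrable by \eqref{eq:qual}. According to \eqref{eq:frac} and \eqref{eq:emb}, the quantity $D=\int(|u|_{s+1}^2+|\phi|_s^2)$ is therefore finite, and
\[
D\le C\Lambda^4\Big(K^2+\int\big(\|\phi\|_{L^p}^2+\|u\|_{L^\infty}^2\big)\Big)\le C\Lambda^6\big(K^2+D^\theta K^{2-2\theta}\big).
\]
In the last step, we used \eqref{eq:emb}, the bound $\|\phi\|_{H^s}\le|\phi|_s+C\|\phi\|_{L^1}$, H\"older's inequality in time, and \eqref{eq:u}. Young's inequality now yields $D\le CK^2\Lambda^\ell$ with $\ell=6/(1-\theta)$.

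\emph{Step 3: removal of the logarithm.}
By \eqref{eq:emb},
\[
\int\|u\|_{C^\alpha}^2\le CD^\theta\Big(\int\|u\|_{L^2}^2\Big)^{1-\theta}.
\]
For $K\le1$, this is at most $CK^2$ by the first bound in \eqref{eq:u}. For $K\ge1$, the quartic bound in \eqref{eq:u} gives the better estimate $\int\|u\|_{L^2}^2\le CK\Lambda$. Since $\theta<1$, we get
\[
\int\|u\|_{C^\alpha}^2\le CK^{1+\theta}\Lambda^\ell\le CK^2 .
\]
The first assertion follows from $z=m+u+\zeta$ and Lemma~\ref{lem:zeta}.

\emph{Step 4: the $L^2$ norm.}
Let $y_r$ be bounded in $L^\infty(L^4)$. We write \eqref{eq:z} as $\partial_tz+\nu A^2z+A(z^3)=f-AG_0$ with $G_0=3y_rz^2+3y_r^2z-z$. For every $\varepsilon>0$,
\[
\|G_0\|_{L^2}\le C\big(\|z^2\|_{L^4}+\|z\|_{L^\infty}\big)\le\varepsilon\big(|z^2|_1+|z|_2\big)+C_\varepsilon\big(\|z\|_{L^4}^2+\|z\|_{L^2}\big).
\]
The middle expression is square integrable by \eqref{eq:qual}. We may thus apply \eqref{eq:frac} with exponent $1$ in place of $s$ and absorb the terms carrying $\varepsilon$. With \eqref{eq:w} and $|m|\le CK$, this gives
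\[
\|w(T)\|_{L^2}^2\le\|w(\sigma)\|_{L^2}^2+CK^2+CK^4(T-\sigma)\qquad\text{for }0\le\sigma\le T .
\]
If $K^2T\le1$, we take $\sigma=0$. Otherwise, \eqref{eq:w} provides $\sigma\in(T-K^{-2},T)$ with $\|w(\sigma)\|_{L^4}^4\le CK^4$. In both cases $\|w(T)\|_{L^2}\le CK$, which completes the proof.
\end{proof}

\subsection{Exponential decay}
The next lemma rests on a spectral condition in $H^{-1}$ which, unlike \eqref{eq:old}, does not involve the target.

\begin{lemma}\label{lem:decay}
Assume \eqref{eq:R} and $\lambda>\gamma/2>0$. Let $P$ be an orthogonal projection in $L^2$ with $P1=1$, and suppose that, for some $\delta>0$ and all mean-free $w\in H^1$,
\begin{align}\label{eq:spec}
\nu|w|_1^2-|w|_0^2+\lambda\langle Pw,A^{-1}w\rangle\ge\tfrac\gamma2|w|_{-1}^2+\delta|w|_1^2 .
\end{align}
Set $g=f+\lambda Pz$ and $E(t)=\|z(0)\|_{L^2}^2+\int_0^te^{\gamma\sigma}\|g\|_{H^{-2}}^2\,d\sigma$. Then
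\[
e^{\gamma t}\|z(t)\|_X^2+\int_0^te^{\gamma\sigma}\big(\|z\|_{H^1}^2+\|z\|_{C^\alpha}^2\big)\,d\sigma\le CE(t),
\]
with $X$ as in Theorem~\ref{thm:main} and $C$ depending only on $\Omega,\nu,p,R,\gamma,\lambda,\delta$.
\end{lemma}

\begin{proof}
We have $m'+\lambda m=\bar g$ and $\langle Pz,A^{-1}w\rangle=\langle Pw,A^{-1}w\rangle$. Lemma~\ref{lem:weak}, condition \eqref{eq:spec} and Young's inequality give
\begin{align*}
\tfrac d{dt}m^2+\gamma m^2+(\lambda-\tfrac\gamma2)m^2&\le C\|g\|_{H^{-2}}^2,\\
\tfrac d{dt}|w|_{-1}^2+\gamma|w|_{-1}^2+\delta|w|_1^2&\le Cm^2+C\|g\|_{H^{-2}}^2 .
\end{align*}
We add a large multiple of the first line to the second and integrate with weight $e^{\gamma t}$. Since $f=g-\lambda Pz$, this yields
\begin{align}\label{eq:low}
e^{\gamma t}\|z(t)\|_{H^{-1}}^2+\int_0^te^{\gamma\sigma}\big(\|z\|_{H^1}^2+\|f\|_{H^{-2}}^2\big)\,d\sigma\le CE(t).
\end{align}
For $0\le t_0<t$, let $K(t_0)$ be the quantity of Lemma~\ref{lem:smooth} with $t_1=\min(t_0+1,t)$. That lemma, Fubini's theorem and \eqref{eq:low} show that
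\[
\int_0^te^{\gamma\sigma}\|z\|_{C^\alpha}^2\,d\sigma\le CK(0)^2+C\int_0^te^{\gamma t_0}K(t_0)^2\,dt_0\le CE(t).
\]
If $X=L^2$, we also have $\|z(t)\|_{L^2}^2\le CK(t_0)^2$ for $t_0\ge t-1$. Taking $t_0=0$ if $t\le1$, and averaging over $t_0\in(t-1,t)$ otherwise, we get $e^{\gamma t}\|z(t)\|_{L^2}^2\le CE(t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We apply Lemma~\ref{lem:decay} with $P=I$. Condition \eqref{eq:spec} then reads $\nu\mu_k^2-\mu_k+\lambda-\frac\gamma2\ge\delta\mu_k^2$ for all $k\ge1$. It holds for some $\delta>0$, because $\lambda>\lambda_\nu+\frac\gamma2$ and $\mu_k\to\infty$. For $v\in H_n^2$,
\[
\langle\mathcal Fz-\lambda z,v\rangle=\lambda\sum\nolimits_Q\int_Q\big(\langle\Psi_Q,z\rangle\langle\Phi_Q,v\rangle-z(x)v(x)\big)\,dx .
\]
The integrand is bounded by $2H^\alpha\|z\|_{C^\alpha}\|v\|_{C^\alpha}$, and $H^2\subset C^\alpha$. Hence
\begin{align}\label{eq:consistency}
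\|\mathcal Fz-\lambda z\|_{H^{-2}}\le C\lambda H^\alpha\|z\|_{C^\alpha}.
\end{align}
As $g=h-h_r-(\mathcal Fz-\lambda z)$, it follows that
\[
E(t)\le\|z(0)\|_{L^2}^2+2\int_0^te^{\gamma\sigma}\|h-h_r\|_{H^{-2}}^2\,d\sigma+CH^{2\alpha}\int_0^te^{\gamma\sigma}\|z\|_{C^\alpha}^2\,d\sigma .
\]
The last integral is finite, and no constant depends on the partition, the sensors or the actuators. For $H\le H_0$ small enough, the last term can be absorbed in the estimate of Lemma~\ref{lem:decay}, and \eqref{eq:main} follows. \qed

\section{Further feedback operators}\label{sec:further}

\subsection{Cell averages}
Let $P_H$ be the $L^2$ projection onto functions that are constant on each cell. Then $\mathcal F=\lambda P_H$ is the feedback \eqref{eq:F} with $\Psi_Q=\Phi_Q=|Q|^{-1}\chi_Q$. In this case, the partition can also be chosen independently of the target.

\begin{theorem}\label{thm:avg}
Let every cell be convex with diameter at most $H$, or a box with sides at most $H$. Let $\mathcal F=\lambda P_H$ and
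\[
\gamma_H=2\lambda-\frac1{2\nu}\Big(1+\frac{\lambda H^2}{\pi^2}\Big)^2 .
\]
\begin{itemize}
\item[(i)] If $h=h_r$ and $\bar z(0)=0$, then $\|z(t)\|_{H^{-1}}^2\le e^{-\gamma_Ht}\|z(0)\|_{H^{-1}}^2$ for every target.
\item[(ii)] If $0<\gamma<\gamma_H$, then \eqref{eq:main} holds under \eqref{eq:R}, for all $p$ and $R$ as in Theorem~\ref{thm:main}, with $C$ depending also on $H$.
\end{itemize}
For $\lambda=1/\nu$, the rate $\gamma_H$ is positive whenever $H<\pi\sqrt\nu$.
\end{theorem}

\begin{proof}
On such cells, the Poincar\'e inequality holds with constant $H/\pi$; see \cite{PW,Beb} for the convex case. Thus $\|v-P_Hv\|_{L^2}\le\frac H\pi|v|_1$, and
\[
\langle P_Hw,A^{-1}w\rangle=|w|_{-1}^2-\langle(I-P_H)w,(I-P_H)A^{-1}w\rangle\ge|w|_{-1}^2-\frac{H^2}{\pi^2}|w|_1|w|_{-1}.
\]
Moreover $|w|_0^2\le|w|_1|w|_{-1}$. For $0\le\delta<\nu$, the left side of \eqref{eq:spec} with $P=P_H$ is therefore at least
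\[
\delta|w|_1^2+\Big(\lambda-\frac{(1+\lambda H^2/\pi^2)^2}{4(\nu-\delta)}\Big)|w|_{-1}^2 .
\]
In case (i), we have $m'=-\lambda m$ and so $m\equiv0$. The claim follows from Lemma~\ref{lem:weak} and the above bound with $\delta=0$. In case (ii), condition \eqref{eq:spec} holds for small $\delta>0$, and Lemma~\ref{lem:decay} applies with $g=h-h_r$.
\end{proof}

\subsection{General operators}
For the abstract operators of \cite{EFKR}, a simpler argument replaces $W^{1,\infty}$ by $H^1$ and extends the estimate to all weak solutions.

\begin{theorem}\label{thm:H1}
Let $\|y_r\|_{L^\infty(0,\infty;H^1)}\le R$ and $h-h_r\in L^2(0,T;L^2)$. There is $C^*=C^*(\Omega,\nu,R)$ with the following property. If $\mathcal F:H_n^2\to H_n^{-2}$ is linear and continuous and satisfies \eqref{eq:old} on $H_n^2$ with this constant, then every weak solution obeys
\[
\|z(t)\|_{L^2}^2\le e^{-\gamma t}\|z(0)\|_{L^2}^2+\int_0^te^{-\gamma(t-\sigma)}\|h-h_r\|_{L^2}^2\,d\sigma,\qquad0\le t\le T .
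\]
\end{theorem}

\begin{proof}
Since $y_r\in L^\infty(L^6)$ and $z\in L^4(L^6)$, we have $3y_rz^2+3y_r^2z\in L^2(L^2)$. Hence \eqref{eq:L2} applies to $z$, and the terms coming from $\varphi$ add up to $\langle\nabla(\varphi(y)-\varphi(y_r)),\nabla z\rangle$. Completing a square as in \cite[(16)]{EFKR} gives
\[
-\nabla(\varphi(y)-\varphi(y_r))\cdot\nabla z\le\tfrac34z^2|\nabla y_r|^2+3|y_r|\,|\nabla y_r|\,|z|\,|\nabla z|+|\nabla z|^2 .
\]
The integral of the right side is at most $C(1+R^2)(\|z\|_{L^\infty}^2+\|\nabla z\|_{L^3}^2)$. As $H^2$ embeds compactly into $L^\infty\cap W^{1,3}$, this is bounded by $\frac\nu2|z|_2^2+\frac12(C^*-1)\|z\|_{L^2}^2$ for a suitable $C^*$. With \eqref{eq:old}, we find that
\[
t\mapsto\|z(t)\|_{L^2}^2+\int_0^t\big(\gamma\|z\|_{L^2}^2-\|h-h_r\|_{L^2}^2\big)
\]
is non-increasing. Integrating $e^{\gamma t}$ against this monotone function proves the claim.
\end{proof}

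\begin{remark}\label{rem:H1}
This energy argument cannot do without a gradient bound. For a smooth target, the feedback \eqref{eq:F}, and $z=k-y_r/2$ with a constant $k\to\infty$, the dissipation equals
\[
\nu|z|_2^2+\langle\nabla(\varphi(y_r+z)-\varphi(y_r)),\nabla z\rangle+\langle\mathcal Fz,z\rangle=k^2\big(\lambda|\Omega|-\tfrac34\|\nabla y_r\|_{L^2}^2\big)+O(k).
\]
It takes negative values as soon as $\|\nabla y_r\|_{L^2}^2>\frac43\lambda|\Omega|$.
\end{remark}

\section{Optimality of the assumptions}\label{sec:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}}
The idea is that thin spikes of the target suppress the error at the sensors while leaving it almost unchanged elsewhere. We prescribe the error and solve for the target. Choose $r_0\le\frac12$ such that the balls $B(x_j,2r_0)$ around the distinct points $x_j$ are disjoint and lie in $\Omega$. Suppose that $z$ and $V$ are smooth on $\overline\Omega$, that $z$ equals a constant $z_*>0$ outside the balls $B(x_j,r_0)$, and that
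\begin{align}\label{eq:V}
\nu\Delta z+\varphi(z_*)=Vz,\qquad V+1-z^2/4>0 .
\end{align}
Outside the balls, we then have $V=z_*^2-1$, so that
\begin{align}\label{eq:yr}
y_r=-\frac z2+\sqrt{\frac{V+1-z^2/4}3}
\end{align}
belongs to $C_c^\infty(\Omega)$. Moreover,
\[
\varphi(y_r+z)-\varphi(y_r)=\big(3(y_r+z/2)^2+z^2/4-1\big)z=Vz .
\]
Thus $-\nu\Delta z+\varphi(y_r+z)-\varphi(y_r)$ is constant. Consequently $y_r$ and $y=y_r+z$ are steady states of \eqref{eq:target} for the same forcing $h_r=\nu\Delta^2y_r-\Delta\varphi(y_r)\in C_c^\infty(\Omega)$. The right side of \eqref{eq:yr} vanishes for $(z,V)=(1,0)$, and for $0\le z\le2$ we have
\begin{align}\label{eq:small}
|y_r|\le C\big(|V|^{1/2}+|z-1|^{1/2}\big).
\end{align}
We use the same profile in each ball, in coordinates centred at $x_j$. Let $\chi\in C_c^\infty(B_{r_0})$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_{r_0/2}$. All limits refer to $\varepsilon\to0$.

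\emph{Proof of (i).}
Let $\eta\in C_c^\infty(B_1)$ be radial and non-negative with $\eta=|x|^2$ near the origin. Let $S=S(|x|)$ be the smooth radial solution of $\Delta S=\eta$ with $S(0)=0$. It is increasing and equals $|x|^4/(4d+8)$ near the origin. For $|x|\ge1$, it has the form $c_1+c_2\log|x|$ if $d=2$ and $c_1-c_2/|x|$ if $d=3$. The functions $S_\varepsilon=S(|x|/\varepsilon)/S(r_0/\varepsilon)$ therefore tend to $1$ in $C^2$, locally away from the origin. On $B_{r_0}$ they satisfy
\[
0\le S_\varepsilon\le1,\qquad0\le\Delta S_\varepsilon/S_\varepsilon\le C|x|^{-2}\mathbf 1_{\{|x|<\varepsilon\}} .
\]
Set $z_*=1-\varepsilon$ and $a_\varepsilon=-\varphi(z_*)/(2d\nu)$, so that $0<a_\varepsilon\to0$. Let
\[
z=z_*+\chi\,\big(z_*S_\varepsilon+a_\varepsilon|x|^2-z_*\big),
\]
and define $V$ by the equation in \eqref{eq:V}. Then $z$ vanishes exactly at the points $x_j$, and $0\le z\le1+o(1)$. On $B_{r_0/2}$,
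\[
V=\frac{\nu z_*\Delta S_\varepsilon}{z_*S_\varepsilon+a_\varepsilon|x|^2},\qquad0\le V\le C|x|^{-2}\mathbf 1_{\{|x|<\varepsilon\}} .
\]
This function is smooth at the origin, where a factor $|x|^2$ cancels. Outside the inner balls, $V\to0$ uniformly. Hence \eqref{eq:V} holds for small $\varepsilon$. Since $z\to1$ almost everywhere and $p<d$, estimate \eqref{eq:small} gives $y_r\to0$ in $L^p$.

\emph{Proof of (ii).}
Let $z_*=1$, $L=\log(1/\varepsilon)$, $\beta=L^{-5/6}$, and $z=(\varepsilon^2+|x|^2)^{\beta\chi/2}$. Then $0<z\le1$ and $z\to1$ almost everywhere. Outside the inner balls, $V=\nu\Delta z/z$ tends to zero uniformly. On $B_{r_0/2}$,
\[
V=\nu\beta\,\frac{d\varepsilon^2+(d-2+\beta)|x|^2}{(\varepsilon^2+|x|^2)^2}\ge0 .
\]
So \eqref{eq:V} holds for small $\varepsilon$. The integral of $V^{d/2}$ over $B_{r_0/2}$ is at most $C(\beta+\beta^2L)$ if $d=2$ and $C\beta^{3/2}L$ if $d=3$. Both bounds tend to zero, and \eqref{eq:small} gives $y_r\to0$ in $L^d$.

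The function $y=y_r+z$ is a steady state of \eqref{eq:ch} with $h=h_r+\mathcal Fz$. If \eqref{eq:main} were true, letting $t\to\infty$ would give $1=\|z\|_{L^\infty}^2\le C\|\mathcal Fz\|_{H^{-2}}^2$. This is false for small $\varepsilon$, because $z(x_j)=\exp(-L^{1/6})\to0$. \qed

\subsection{The gain}

\begin{lemma}
Let $\gamma>0$, $0<\lambda<\lambda_\nu+\gamma/2$, and $\Psi_Q=\Phi_Q$ in \eqref{eq:F}. If $H$ is small enough, then there is no constant $C$ for which \eqref{eq:main} holds with $y_r=0$ for all data.
\end{lemma}

\begin{proof}
The form $\nu|v|_2^2-|v|_1^2+\langle\mathcal Fv,v\rangle$ on $H_n^2$ defines a self-adjoint operator in $L^2$ that is bounded below and has compact resolvent. Let $\omega$ be its lowest eigenvalue and $\psi$ a corresponding eigenfunction. Evaluating the form at an $e_k$ which attains $\lambda_\nu$, and using \eqref{eq:consistency}, we get $\omega\le\lambda-\lambda_\nu+CH^\alpha<\gamma/2$ for small $H$. The function $y=\varepsilon e^{-\omega t}\psi$ solves \eqref{eq:ch} with $h=A(y^3)=O(\varepsilon^3)$. Dividing \eqref{eq:main} by $\varepsilon^2$ and letting $\varepsilon\to0$ would show that $e^{(\gamma-2\omega)t}$ is bounded for $t\ge0$, which is false.
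\end{proof}

\subsection{The cell size}

\begin{lemma}\label{lem:cell}
Let $\Omega=(0,1)^d$ be divided into $n^d$ cubes of side $H=1/n>\pi\sqrt\nu$, and let $y_r=0$ and $h=h_r=0$. If the sensors are the cell averages or the values at the cell midpoints, then \eqref{eq:ch} has a non-zero steady state for every gain.
\end{lemma}

\begin{proof}
We minimise $\int_0^{H/2}(\frac\nu2\psi'^2+\frac14\psi^4-\frac12\psi^2)$ over $\psi\in H^1(0,H/2)$ with $\psi(H/2)=0$. Small multiples of $\cos(\pi x/H)$ give negative values, so a minimiser is non-zero. It satisfies $-\nu\psi''+\varphi(\psi)=0$ and $\psi'(0)=0$. Odd reflection at $H/2$ and even reflections at the multiples of $H$ extend it to a solution on $[0,1]$ with Neumann conditions. As a function of the first coordinate, it is a steady state of the uncontrolled equation whose cell averages and midpoint values all vanish.
\end{proof}

By Theorem~\ref{thm:avg} and Lemma~\ref{lem:cell}, the critical cell size for feedback by averages on these grids is exactly $\pi\sqrt\nu$. For $\nu=0.01$, this number lies between $1/4$ and $1/3$. The lemma thus shows that a $3\times3$ array of midpoint sensors cannot stabilise the zero state globally for any gain, in agreement with the computations in \cite[Section~5.2]{EFKR}.

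\end{document}
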